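# A square-root law for allocating excitations and sensors in well-connected dynamic networks with generic fixed modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamic network with $K$ excited and $M$ measured nodes supplies $KM$ equations at each frequency. Recovering $N$ unknown modules frequency by frequency therefore takes at least $2\sqrt N$ excitations and sensors. We show that known (fixed) modules with generic values make this bound attainable up to an additive constant, provided that they connect the network well. This is proved for two classes of networks with feedback loops. The first has a highly connected fixed core, and few unknown modules per node compared with $K$ and $M$. The second consists of sufficiently strong expanders, possibly of bounded degree, with a bounded number of unknown modules per node and with unknown modules, excitations and sensors spread thinly. In both classes identifiability is generic and global, and the locations of the unknown modules are determined as well. The main tool, valid on any graph, is a rank condition under which generic local identifiability implies generic global identifiability.

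## I. Introduction

Data-driven modeling of an interconnected system starts with the choice of the nodes to excite and to measure. Network identifiability expresses whether this choice determines the dynamics [1]. Its generic version can be decided from vertex-disjoint paths when all nodes are measured or all nodes are excited [2], [3].

For fully measured networks, Cheng, Shi and Van den Hof [4] allocate excitation signals by covering the graph with pseudotrees. Dreef *et al.* [5] observe that known modules, such as controllers, can carry one signal to many unknown modules. Their covering by single-source identifiable multi-rooted graphs (SIMUGs) saves excitation signals, while a sensor remains at every node.

Less is known when sensors are counted too. If all modules are unknown, every non-isolated node must be excited or measured [6]. For networks with known modules, Legat and Hendrickx give a rank test and path conditions for generic *local* identifiability [7], [8]. They characterize global identifiability for separable networks, in which all unknown modules lead from one known subnetwork to another and the equations are linear [9]. In general the equations are nonlinear, and Hansson [10] has shown that generic local identifiability does not imply generic global identifiability. This leaves the question behind [5] open: how much instrumentation can fixed modules save?

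We answer this question, up to an additive constant, for well-connected networks. Let $N$ modules be unknown, with at most $\delta$ of them entering and at most $\delta$ leaving any node. Let all module values, including the fixed ones, be generic. For the frequency-wise notion of identifiability of [7], the inequality $KM\ge N$ is necessary. We prove the following.

- On any graph, local identifiability becomes global under additional rank conditions at a suitable set of nodes (Theorem 1).
- Suppose that the network is $\kappa$-connected after the end nodes of the unknown modules are deleted, and that each end node has $\kappa$ in-neighbors and $\kappa$ out-neighbors in the remaining core. Then any allocation in the core with $4\delta<K,M\le\kappa$ and $KM\ge N+\max(K,M)$ suffices (Theorem 2).
- In a sufficiently strong expander, $(K-\delta^2)(M-\delta)\ge N$ with positive factors suffices. Here the excited nodes, measured nodes and end nodes must form disjoint sets, which together occupy a small fraction of the network and at most half of each neighborhood (Theorem 3).

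In the last two cases the data also determine where the unknown modules are. To our knowledge, global identifiability this close to the counting bound was previously available only for special structures, such as the separable networks of [9] and rectangular resistor networks [11].

The proof of Theorem 1 compares tangent spaces at two solutions. This idea comes from generic global rigidity [12] and tensor decomposition [13]. The use of redundancy to pass from local to global uniqueness parallels a theorem of Tanigawa on frameworks [14].

Sections II and III contain the setup and the problem statement. Section IV proves the local-to-global theorem, and Section V gives graph conditions for its hypotheses. The allocation results follow in Section VI, and a planar example in Section VII.

*Nomenclature:* $T_{\mathcal B\mathcal A}$ is the submatrix of $T$ with rows $\mathcal B$ and columns $\mathcal A$. An edge $(i,j)$ has *tail* $i$ and *head* $j$, and corresponds to the matrix entry $(j,i)$. The space of complex matrices supported on an edge set $\mathcal E$ is $\mathbb C^{\mathcal E}$. An *instrument* is an excitation signal or a sensor.

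## II. Preliminaries

### A. Dynamic network setup

Consider the network
$$
w(t)=G(q)w(t)+Rr(t),\qquad y(t)=Cw(t),
$$
on a simple directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $L$ nodes. The entry $G_{ji}$ is the module on edge $(i,j)$. The matrices $R$ and $C$ select a set $\mathcal R$ of $K$ excited nodes and a set $\mathcal C$ of $M$ measured nodes. With $T=(I-G)^{-1}$, the data are $T_{\mathcal C\mathcal R}$. Disturbances are not used as a source of information.

As in [5], the edges are divided into parametrized edges $\mathcal E_p$ and fixed edges $\mathcal E_f$. Accordingly $G=F+\Theta$, where $F$ is known. We write $N=|\mathcal E_p|\ge1$, and $\delta$ for the largest in-degree or out-degree in $(\mathcal V,\mathcal E_p)$.

Following [7], we work at one frequency, so that $F\in\mathbb C^{\mathcal E_f}$ and $\Theta\in\mathbb C^{\mathcal E_p}$. A property holds *generically* if it holds for all $(F,\Theta)$ outside the zero set of a nonzero polynomial. Only matrices $G$ with $I-G$ invertible are considered.

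**Definition 1 (Identifiability).** Consider the equation
$$
T_{\mathcal C\mathcal R}(F+\Theta')=T_{\mathcal C\mathcal R}(F+\Theta) \tag{1}
$$
in the unknown $\Theta'$. The network is

1. *generically locally identifiable* if, generically, $\Theta$ is an isolated solution in $\mathbb C^{\mathcal E_p}$;
2. *generically identifiable* if, generically, $\Theta$ is the only solution in $\mathbb C^{\mathcal E_p}$;
3. *generically identifiable with unknown locations* if, generically, $\Theta$ is the only solution among all $L\times L$ matrices with at most $N$ nonzero entries.

Each property implies the preceding one. The last two carry over to rational transfer functions of any order. Indeed, let $Q$ be the exceptional polynomial. If $Q(G(z))\not\equiv0$, a competing model agrees with $G(z)$ at all but finitely many $z$, and hence equals it. If each module is a nonzero transfer function multiplied by its own real gain, then $Q(G(z))\not\equiv0$ for almost all gains.

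For each node define the row $\alpha_u=T_{u\mathcal R}$ and the column $\beta_v=T_{\mathcal Cv}$. Since $dT=T\,dG\,T$,
$$
\partial T_{\mathcal C\mathcal R}/\partial G_{vu}=\beta_v\alpha_u .
$$
The first-order changes of the data caused by the parametrized modules thus form the space
$$
\mathcal W=\operatorname{span}\{\beta_j\alpha_i:(i,j)\in\mathcal E_p\}\subseteq\mathbb C^{M\times K}.
$$

**Lemma 1 ([7]).** *The network is generically locally identifiable if and only if the $N$ matrices $\beta_j\alpha_i$, $(i,j)\in\mathcal E_p$, are generically linearly independent.*

In particular, all three properties in Definition 1 require
$$
KM\ge N,\qquad\text{and hence}\qquad K+M\ge\lceil2\sqrt N\,\rceil. \tag{2}
$$

Matrices that depend rationally on $G$ are generically independent as soon as they are independent at one $G$. At that $G$, some modules may be zero. We use this fact repeatedly.

### B. Graph representation

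Let $b_{\mathcal A\to\mathcal B}$ be the largest number of vertex-disjoint paths from $\mathcal A$ to $\mathcal B$, where paths of length zero are allowed. By Menger's theorem, it equals the smallest size of a node set that meets all such paths.

**Lemma 2 ([15], [2]).** *For generic weights on the edges of a directed graph, $\operatorname{rank}T_{\mathcal B\mathcal A}=b_{\mathcal A\to\mathcal B}$.*

A directed graph is *$\kappa$-connected* if it has more than $\kappa$ nodes and stays strongly connected whenever fewer than $\kappa$ nodes are deleted. In such a graph, $b_{\mathcal A\to\mathcal B}\ge\min(|\mathcal A|,|\mathcal B|,\kappa)$.

## III. Motivating example & Problem statement

Suppose that each unknown module receives its input from one excited node and sends its output to one measured node, both through fixed edges. If different modules use different pairs of instruments and there are no other edges, each module can be read from its own entry of $T_{\mathcal C\mathcal R}$. This separable network can attain (2). Three obstacles arise in other networks.

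First, the graph may be too thin. Deleting $N$ parametrized edges from a directed chain leaves $N+1$ pieces. If a piece has no instrument, rescaling its signals changes only the adjacent parametrized modules and preserves the data. Hence $N+1$ instruments are needed.

Second, the fixed values may be special. Take $N$ disjoint unknown modules and distinct positive numbers $x_1,\dots,x_N$. Join excited node $k$ to the tail of module $e$ with weight $x_e^{k-1}$, and its head to measured node $l$ with weight $x_e^{l-1}$. All minors of both coupling matrices are nonzero. Nevertheless $T_{\mathcal C\mathcal R}$ is a Hankel matrix and gives only $K+M-1$ equations. For this reason we take the fixed modules to be generic, which is stronger than the structural rank assumption in [5].

Third, feedback makes (1) nonlinear. Local identifiability can be proved by setting inconvenient modules to zero. This argument does not prove global identifiability, since further solutions may come in from infinity when those modules become nonzero.

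The problem is to find connectivity conditions under which, despite feedback, a number of instruments close to (2) gives a unique solution of (1).

## IV. From local to global identifiability

We single out nodes whose effect on the data cannot be imitated, to first order, by the parametrized modules.

**Definition 2 (Free node).** In a generically locally identifiable network, a node $v$ is *free* if the following hold generically:

- **(F1)** if $\xi\in\mathbb C^{1\times K}$ and $\beta_v\xi\in\mathcal W$, then $\xi=0$;
- **(F2)** if $\eta\in\mathbb C^{M}$ and $\eta\alpha_v\in\mathcal W$, then $\eta=0$.

Consider the subgraph induced by the free nodes, with edge directions ignored. We denote by $\mathcal S$ the union of those of its components that contain an excited or a measured node.

Condition (F1) says that the $N$ matrices $\beta_j\alpha_i$ and the $K$ matrices $\beta_ve_k^\top$ are jointly independent, where $e_k$ are the unit vectors. Condition (F2) is the corresponding statement for $N+M$ matrices. Each can therefore be verified at a single $G$, which may depend on the node and on the condition. All edges at a free node are fixed, because a parametrized edge $(i,j)$ gives $0\neq\beta_j\alpha_i\in\mathcal W$, which violates (F1) at $j$ and (F2) at $i$.

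**Theorem 1.** *Let the network be generically locally identifiable, and let $\mathcal C^*$ consist of $\mathcal C$, $\mathcal S$ and all in-neighbors of nodes in $\mathcal S$.*

1. *If $\mathcal C^*$ contains the head of every parametrized edge, the network is generically identifiable.*
2. *If $\mathcal C^*=\mathcal V$, and $b_{\mathcal R\to\mathcal B}=|\mathcal B|$ for every set $\mathcal B$ of at most $2\delta$ nodes, the network is generically identifiable with unknown locations.*

*Proof.* Fix any set $\mathcal E'$ of $N$ matrix positions. There are finitely many such sets, so it suffices to treat the solutions $\Theta'\in\mathbb C^{\mathcal E'}$ of (1). Primes refer to $G'=F+\Theta'$, and $\mathcal W'$ is spanned by the $\beta'_j\alpha'_i$ with $(i,j)\in\mathcal E'$. We show that $\alpha'_u=\alpha_u$ on $\mathcal C^*$, so that these nodes behave as if they were measured.

***Step 1: A common tangent space.*** Consider the rational maps
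$$
\Phi(F,\Theta)=\big(F,\,T_{\mathcal C\mathcal R}(F+\Theta)\big),\qquad
\Phi'(F,\Theta')=\big(F,\,T_{\mathcal C\mathcal R}(F+\Theta')\big).
$$
Both domains are irreducible of dimension $n=|\mathcal E_f|+N$. The Zariski closures $Y$ and $Y'$ of their images are irreducible, and local identifiability gives $\dim Y=n\ge\dim Y'$.

If $Y\not\subseteq Y'$, then generically (1) has no solution in $\mathbb C^{\mathcal E'}$, and there is nothing to prove. Otherwise $Y=Y'$, so $d\Phi'$ is generically injective. The points where it is not injective form a set of dimension less than $n$. Their image lies in a proper closed subset of $Y$, and so does the singular locus of $Y$.

For generic $(F,\Theta)$, the point $\Phi(F,\Theta)$ avoids both subsets and $d\Phi$ is injective. For *every* solution $\Theta'$, the differentials $d\Phi$ at $(F,\Theta)$ and $d\Phi'$ at $(F,\Theta')$ then have the same image, namely the $n$-dimensional tangent space of $Y$.

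***Step 2: Relations along edges and at nodes.*** Comparing the tangent vectors with zero $F$-component gives $\mathcal W'=\mathcal W$. The derivatives of $\Phi$ and $\Phi'$ with respect to one fixed module have equal $F$-components. Subtracting them gives
$$
\beta'_v\alpha'_u-\beta_v\alpha_u\in\mathcal W \tag{3}
$$
for every $(u,v)\in\mathcal E_f$.

Relation (3) also holds for $u=v$. To see this, let $R_v$ be row $v$ of $R$. From $\alpha_v=\sum_uG_{vu}\alpha_u+R_v$ we obtain
$$
\beta_v\alpha_v\equiv\sum_uF_{vu}\,\beta_v\alpha_u+\beta_vR_v\pmod{\mathcal W}.
$$
The same holds with primes on $\alpha$ and $\beta$, because $\mathcal W'=\mathcal W$. The two sums agree modulo $\mathcal W$ by (3). Also $\beta'_vR_v=\beta_vR_v$, since either $R_v=0$, or $v$ is excited and $\beta_v$ is a column of the data. This proves the claim.

***Step 3: Propagation.*** Let $(u,v)$ be a fixed edge, or let $u=v$. Relation (3) and Definition 2 give
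$$
\begin{aligned}
v\text{ free and }\beta'_v=\beta_v&\ \Longrightarrow\ \alpha'_u=\alpha_u,\\
u\text{ free and }\alpha'_u=\alpha_u&\ \Longrightarrow\ \beta'_v=\beta_v.
\end{aligned} \tag{4}
$$
Taking $u=v$ shows that the two equalities $\alpha'_v=\alpha_v$ and $\beta'_v=\beta_v$ are equivalent at a free node. By (4) they pass between adjacent free nodes in either direction. By (1), the first holds at measured nodes and the second at excited nodes. Hence both hold on $\mathcal S$, and one more application of (4) gives $\alpha'_u=\alpha_u$ on $\mathcal C^*$.

***Step 4: Recovery of the modules.*** Write $X=T_{\mathcal V\mathcal R}$, so that $X=GX+R$ and $X'=G'X'+R$.

For part 1, take $\mathcal E'=\mathcal E_p$, and let $\mathcal D$ be the set of nodes that are not heads of parametrized edges. By Step 3, $X'-X$ vanishes outside the rows $\mathcal D$. In the rows $\mathcal D$, both $G$ and $G'$ equal $F$. Thus
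$$
(I-F_{\mathcal D\mathcal D})(X'-X)_{\mathcal D}=0.
$$
The first factor is generically invertible, so $X'=X$ and $(\Theta'-\Theta)X=0$. Multiplying by $T_{\mathcal C\mathcal V}$ gives $\sum(\Theta'-\Theta)_{ji}\beta_j\alpha_i=0$. Lemma 1 yields $\Theta'=\Theta$.

For part 2, Step 3 gives $X'=X$ directly, and again $(\Theta'-\Theta)X=0$. By Lemma 2, any set of at most $2\delta$ rows of $X$ is generically independent. A nonzero row of $\Theta'-\Theta$ therefore has more than $2\delta$ nonzero entries. In such a row $\Theta'$ has more than $\delta$ nonzero entries, and hence more than $\Theta$ has. Generically $\Theta$ has exactly $N$ nonzero entries, so $\Theta'\ne\Theta$ would force $\Theta'$ to have more than $N$. ∎

The hypotheses of part 1 can be checked by $2L+1$ rank computations at a random $G$ and a graph search. They remain true when fixed edges are added. This removes the third obstacle of Section III, since the hypotheses can be verified on convenient subgraphs.

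## V. Graph covering

In a SIMUG, one source reaches a collection of parametrized edges with distinct heads [5]. Under partial measurement, we also require these heads to have disjoint paths to the sensors.

**Definition 3 (Sequential covering).** A *sequential covering* consists of a subgraph $\mathcal G'$ of $\mathcal G$, an ordering $\tau_1,\dots,\tau_K$ of $\mathcal R$, and a partition of $\mathcal E_p$ into possibly empty sets $\mathcal E_1,\dots,\mathcal E_K$. For every $k$, the following must hold in $\mathcal G'$:

1. each tail of $\mathcal E_k$ is reachable from $\tau_k$, and from no $\tau_l$ with $l>k$;
2. the edges of $\mathcal E_k$ have distinct heads, and the set $\mathcal J_k$ of these heads satisfies $b_{\mathcal J_k\to\mathcal C}=|\mathcal J_k|$.

The covering *accommodates* a node $v$ if $b_{\mathcal J_k\cup\{v\}\to\mathcal C}=|\mathcal J_k|+1$ in $\mathcal G'$ for every $k$.

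Paths to the sensors for different $k$ may overlap arbitrarily. Each sensor can therefore be used $K$ times.

**Lemma 3.** *A network with a sequential covering is generically locally identifiable. If the covering accommodates $v$, then (F1) holds at $v$.*

*Proof.* Put generic weights on $\mathcal G'$ and zero on all other edges. Suppose that
$$
\sum_{(i,j)\in\mathcal E_p}\Lambda_{ji}\,\beta_j\alpha_i=\beta_v\xi,
$$
where the right-hand side is zero for the first claim. We use downward induction on $k$. Assume that $\Lambda$ vanishes on $\mathcal E_l$ for all $l>k$. By condition 1, the column belonging to $\tau_k$ reads
$$
\sum_{(i,j)\in\mathcal E_k}\Lambda_{ji}\,T_{i\tau_k}\,\beta_j=\xi_k\beta_v .
$$
By Lemma 2, the numbers $T_{i\tau_k}$ are nonzero and the vectors $\beta$ involved are independent. Hence $\Lambda$ vanishes on $\mathcal E_k$, and $\xi_k=0$. ∎

Reversing all edges and exchanging $\mathcal R$ with $\mathcal C$ transposes the data. A covering of the reversed network that accommodates $v$ therefore proves (F2). The next lemma establishes both conditions at once.

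**Lemma 4.** *Let $\mathcal S_0$ induce a strongly connected subgraph that contains an excited node and a measured node, and no end of a parametrized edge. Suppose that the network obtained by deleting $\mathcal S_0$, together with its instruments, is generically locally identifiable. Then so is the whole network, and $\mathcal S_0\subseteq\mathcal S$.*

*Proof.* Set all edges between $\mathcal S_0$ and its complement to zero, and take the other weights generic. The matrices $\beta_j\alpha_i$ are then independent. Let $u_0,c_0\in\mathcal S_0$ be excited and measured, respectively. Every matrix in $\mathcal W$ vanishes in row $c_0$ and in column $u_0$. For $v\in\mathcal S_0$, Lemma 2 gives $T_{c_0v}\ne0$ and $T_{vu_0}\ne0$. Row $c_0$ of $\beta_v\xi$ now shows (F1), and column $u_0$ of $\eta\alpha_v$ shows (F2). ∎

## VI. Allocating excitation signals and sensors

The heads and tails of parametrized edges are called *end nodes*. The subgraph induced by all other nodes is the *core*. All edges that meet the core are fixed.

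### A. Networks with a highly connected core

Here the fixed modules allow the vectors $\alpha_i$ and $\beta_j$ at the end nodes to be prescribed, up to scale and an arbitrarily small error. We first show that suitable vectors exist. The underlying independence problem is that of the tensor matroid studied in [16].

**Lemma 5.** *If $K,M\ge4\delta$ and $KM\ge N$, there are rows $a_i\in\mathbb C^{1\times K}$ and columns $c_j\in\mathbb C^M$ such that the matrices $c_ja_i$, $(i,j)\in\mathcal E_p$, are independent.*

*Proof.* Collect the rows in $A\in\mathbb C^{L\times K}$ and the columns in $B\in\mathbb C^{M\times L}$. Dependence means that $B\Lambda A=0$ for some nonzero $\Lambda\in\mathbb C^{\mathcal E_p}$.

For $\rho\ge1$, let $\mathcal L_\rho$ be the set of matrices of rank $\rho$ in $\mathbb C^{\mathcal E_p}$. Such a matrix is determined by the $\rho$ rows and $\rho$ columns through a nonsingular $\rho\times\rho$ submatrix. Hence
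$$
\dim\mathcal L_\rho\le\min(N,\,2\delta\rho). \tag{5}
$$

Fix $\Lambda\in\mathcal L_\rho$, and factor it as $\Lambda_1\Lambda_2$ with inner dimension $\rho$. The linear map $(A,B)\mapsto(\Lambda_2A,B\Lambda_1)$ is onto. The condition $\operatorname{rank}\Lambda_2A=\sigma$, where $\sigma\le\min(\rho,K)$, has codimension $(\rho-\sigma)(K-\sigma)$. Given such an $A$, the equation $B\Lambda A=0$ imposes $\sigma M$ independent linear conditions on $B$. With $\pi=\rho-\sigma$, the total codimension is
$$
\pi K+\sigma M-\pi\sigma=KM-(K-\sigma)(M-\pi). \tag{6}
$$
If $\pi\ge M$, this is at least $KM\ge N$. If $\pi<M$, then $\pi\sigma\le\pi K$ and $\pi\sigma\le\sigma M$, so (6) is at least $(\pi K+\sigma M)/2\ge2\delta\rho$. By (5), it is at least $\dim\mathcal L_\rho$ in both cases.

Consequently the triples $(A,B,\Lambda)$ with $\Lambda\in\mathcal L_\rho$ and $B\Lambda A=0$ form a set of dimension at most $L(K+M)$. Its nonempty fibers over $(A,B)$ have positive dimension, because $\Lambda$ can be rescaled. Its projection therefore has dimension less than $L(K+M)$. The finitely many values of $\rho$ cannot cover all pairs $(A,B)$. ∎

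**Theorem 2.** *Let the core be $\kappa$-connected, and let every end node have at least $\kappa$ in-neighbors and $\kappa$ out-neighbors in the core. Let $\mathcal R$ and $\mathcal C$ be any subsets of the core with $4\delta<K,M\le\kappa$.*

1. *The network is generically locally identifiable if and only if $KM\ge N$.*
2. *If $KM\ge N+\max(K,M)$, it is generically identifiable with unknown locations.*

*Proof.* Choose generic weights on the core, and let $\alpha^0_u,\beta^0_v$ be the vectors of the core alone. They are nonzero. For an end node $i$, Lemma 2 shows that the rows $\alpha_u^0$ of its in-neighbors in the core span $\mathbb C^{1\times K}$. Likewise the columns $\beta^0_v$ of its out-neighbors span $\mathbb C^M$. Given any $a_i$ and $c_i$, we can thus choose weights $g$ on the edges between $i$ and the core such that
$$
\sum_ug_{iu}\alpha_u^0=a_i,\qquad\sum_v\beta_v^0g_{vi}=c_i .
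$$
Multiply all these weights by $h$, and set the edges between end nodes to zero. As $h\to0$, the vectors at core nodes tend to $\alpha^0_u,\beta^0_v$, while $\alpha_i/h\to a_i$ and $\beta_i/h\to c_i$. Linear independence in the limit implies independence for small $h\ne0$. Part 1 follows from Lemmas 1 and 5 and from (2).

For part 2, fix a core node $v$. We have $K(M-1)\ge N$ and $M-1\ge4\delta$. By Lemma 5, we can choose $a_i,c_j$ such that the matrices $c_ja_i$ stay independent when their columns are taken modulo $\beta_v^0$. They are then jointly independent with the matrices $\beta_v^0e_k^\top$, which proves (F1). Since $(K-1)M\ge N$, the transposed argument proves (F2).

Hence $\mathcal S$ is the whole core, and $\mathcal C^*=\mathcal V$. The graph $\mathcal G$ is itself $\kappa$-connected, and $2\delta\le K\le\kappa$. Part 2 of Theorem 1 applies. ∎

### B. Expander networks

Theorem 2 requires node degrees of order $\sqrt N$. We now show that bounded degrees can suffice.

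Let $\mathcal H$ be a simple directed graph on $\mathcal V$ in which all in-degrees and out-degrees equal $d\ge1$. Let $A(\mathcal H)$ be its adjacency matrix. We call $\mathcal H$ an *$\varepsilon$-expander* if
$$
\big\|A(\mathcal H)-\tfrac dL\mathbf 1\mathbf 1^\top\big\|_2\le\varepsilon d .
$$
For any $\varepsilon>0$ and any sufficiently large fixed $d$, a random $d$-regular graph, with each edge taken in both directions, has this property with probability tending to one as $L\to\infty$ [17].

The matrix inside the norm has entries $-d/L$ and $1-d/L$, so $d\ge1/(2\varepsilon)$. Applying it to indicator vectors shows that the number $e(\mathcal X,\mathcal Y)$ of edges from $\mathcal X$ to $\mathcal Y$ satisfies
$$
\Big|e(\mathcal X,\mathcal Y)-\tfrac dL|\mathcal X||\mathcal Y|\Big|\le\varepsilon d\sqrt{|\mathcal X||\mathcal Y|}. \tag{7}
$$
A set $\mathcal U$ is *$\gamma$-dense* if every node of $\mathcal H$ has at least $\gamma d$ in-neighbors and $\gamma d$ out-neighbors in $\mathcal U$. The next lemma collects standard consequences of expansion. The depth-first search argument is from [18].

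**Lemma 6.** *Let $\mathcal U$ be $\gamma$-dense in an $\varepsilon$-expander, with $\gamma>3\varepsilon$.*

1. *$\mathcal U$ induces a strongly connected subgraph.*
2. *$\mathcal U$ contains a directed path with at least $\varepsilon L$ nodes.*
3. *If $\mathcal A,\mathcal B$ are disjoint sets outside $\mathcal U$ with $|\mathcal A|=|\mathcal B|=s\le\varepsilon L$, there are $s$ vertex-disjoint paths from $\mathcal A$ to $\mathcal B$ with nonempty interiors contained in $\mathcal U$.*

*Proof.* Inequality (7) has two consequences.

- **(a)** There is an edge from any set of more than $\varepsilon L$ nodes to any such set.
- **(b)** A nonempty set $\mathcal X$ of at most $2\varepsilon L$ nodes has more than $|\mathcal X|$ out-neighbors in $\mathcal U$, and likewise for in-neighbors. Otherwise (7) would give $\gamma d|\mathcal X|\le3\varepsilon d|\mathcal X|$.

By (b), each node of $\mathcal U$ reaches more than $2\varepsilon L$ nodes within $\mathcal U$, and is reached from more than $2\varepsilon L$ nodes. Part 1 follows from (a).

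For part 2, counting edges into $\mathcal U$ gives $|\mathcal U|\ge\gamma L$. Run a depth-first search on $\mathcal U$. The stack always forms a directed path, and no edge leads from a finished node to an unvisited one. At some moment the finished and unvisited sets have equal size, which is at most $\varepsilon L$ by (a). The stack then has at least $(\gamma-2\varepsilon)L\ge\varepsilon L$ nodes.

For part 3, keep only the edges from $\mathcal A\cup\mathcal U$ to $\mathcal U$ and from $\mathcal U$ to $\mathcal B$. Suppose that a set $\mathcal Q$ with $|\mathcal Q|<s$ meets all paths from $\mathcal A$ to $\mathcal B$. Let $\mathcal X\subseteq\mathcal A\cup\mathcal U$ be the nonempty set reachable from $\mathcal A\setminus\mathcal Q$ without meeting $\mathcal Q$. Its out-neighbors in $\mathcal U$ lie in $(\mathcal X\cup\mathcal Q)\cap\mathcal U$. Since
$$
|\mathcal Q\cap\mathcal U|<s-|\mathcal Q\cap\mathcal A|=|\mathcal X\cap\mathcal A|,
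$$
there are fewer than $|\mathcal X|$ of them. By (b), $|\mathcal X|>2\varepsilon L$, so $|\mathcal X\cap\mathcal U|>\varepsilon L$. Symmetrically, more than $\varepsilon L$ nodes of $\mathcal U$ reach $\mathcal B$ without meeting $\mathcal Q$. By (a), some path from $\mathcal A$ to $\mathcal B$ avoids $\mathcal Q$, a contradiction. Menger's theorem completes the proof. ∎

**Theorem 3.** *For every $\delta\ge1$ there is an $\varepsilon>0$ with the following property. Let $\mathcal R$, $\mathcal C$ and the set of end nodes be pairwise disjoint, with union $\mathcal Z$. Suppose that*

- *$\mathcal G$ contains a spanning $\varepsilon$-expander $\mathcal H$, of some degree $d$;*
- *$|\mathcal Z|\le\varepsilon L$;*
- *in $\mathcal H$, every node has at most $d/2$ in-neighbors and at most $d/2$ out-neighbors in $\mathcal Z$.*

*If $M>\delta$ and*
$$
(K-\delta^2)(M-\delta)\ge N, \tag{8}
$$
*then the network is generically identifiable with unknown locations.*

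*Proof.* Put $\chi=\delta^2-\delta+1$, $p=\chi+4$ and $\gamma=1/(8p)$. Choose $\varepsilon<\gamma/3$ so small that all $d\ge1/(2\varepsilon)$ satisfy
$$
\gamma d\ge2\delta,\qquad(2pd^2+1)\exp(1-\gamma d/2)\le1. \tag{9}
$$
Reserve one excited node $u_0$ and one measured node $c_0$.

***Step 1: Partition of the remaining nodes.*** Assign the nodes outside $\mathcal Z$ independently and uniformly to $p$ classes $\mathcal U_0,\dots,\mathcal U_{\chi+3}$. For a given node, direction and class, the expected number of neighbors in that class is at least $4\gamma d$. By the Chernoff bound, this number is below $2\gamma d$ with probability at most $P=\exp(-\gamma d/2)$. Each such event is mutually independent of all but at most $D=2pd^2$ others.

The Lovász local lemma [19] states that all these events can be avoided if $\mathrm eP(D+1)\le1$, which holds by (9). We can therefore take every class to be $2\gamma$-dense.

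***Step 2: Grouping of the parametrized edges.*** In $(\mathcal V,\mathcal E_p)$, a tail shares a head with at most $\delta(\delta-1)$ other tails. Color the tails with $\chi$ colors so that tails sharing a head receive different colors.

By Lemma 6, $\mathcal U_{\chi+1}$ contains a directed path with at least as many nodes as there are tails. Select disjoint subpaths $\Pi_1,\dots,\Pi_\chi$, where $\Pi_c$ has as many nodes as there are tails of color $c$. Join the nodes of $\Pi_c$ to those tails by disjoint paths through $\mathcal U_c$. Each node of $\Pi_c$ now serves one tail. Its *load* is the number of parametrized edges leaving that tail, which lies between $1$ and $\delta$.

Cut each $\Pi_c$ greedily into consecutive segments of total load at most $M-1$. Every segment except the last of each color has load at least $M-\delta$. Let $N_c$ be the total load of color $c$. By (8), the number of segments is at most
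$$
\sum_c\Big\lceil\frac{N_c}{M-\delta}\Big\rceil\le\Big\lceil\frac{N}{M-\delta}\Big\rceil+\chi-1\le K-\delta^2+\chi-1\le K-1 .
$$

***Step 3: A sequential covering.*** Join distinct nodes of $\mathcal R\setminus\{u_0\}$ to the first nodes of the segments by disjoint paths through $\mathcal U_{\chi+2}$. These paths, the segments and the paths to the tails form vertex-disjoint directed trees, each rooted at an excited node. Assign each parametrized edge to the root of the tree that contains its tail.

Let $\mathcal G'$ consist of these trees and of the edges of $\mathcal H$ that lead from a head of a parametrized edge to $\mathcal U_{\chi+3}$, lie within $\mathcal U_{\chi+3}$, or lead from $\mathcal U_{\chi+3}$ to $\mathcal C\setminus\{c_0\}$. None of the added edges enters a tree. Hence each tail is reachable in $\mathcal G'$ from its own root and from no other excited node.

The edges assigned to one root have distinct heads, because their tails have the same color. There are at most $M-1$ of these heads. Lemma 6 joins them to $\mathcal C\setminus\{c_0\}$ by disjoint paths through $\mathcal U_{\chi+3}$. We have thus obtained a sequential covering of the network from which
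$$
\mathcal S_0=\mathcal U_0\cup\{u_0,c_0\}
$$
has been deleted. By Lemma 3, that network is generically locally identifiable.

***Step 4: Global identifiability.*** The class $\mathcal U_0$ is strongly connected, and every node has in-neighbors and out-neighbors in it. Thus $\mathcal S_0$ is strongly connected. By Lemma 4, the whole network is generically locally identifiable and $\mathcal S_0\subseteq\mathcal S$. It follows that $\mathcal C^*=\mathcal V$.

Finally, let $|\mathcal B|\le2\delta$. By (8), $K\ge\delta^2+1\ge2\delta$. By (9), $\mathcal U_0\setminus\mathcal B$ is $\gamma$-dense. Lemma 6 joins a subset of $\mathcal R\setminus\mathcal B$ to all of $\mathcal B\setminus\mathcal R$ by disjoint paths through this set. Adding paths of length zero at $\mathcal B\cap\mathcal R$ gives $b_{\mathcal R\to\mathcal B}=|\mathcal B|$. Part 2 of Theorem 1 applies. ∎

### C. The number of instruments

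Let $n_0=\lceil2\sqrt N\,\rceil$, $K_0=\lfloor n_0/2\rfloor$ and $M_0=\lceil n_0/2\rceil$. Then $K_0M_0=\lfloor n_0^2/4\rfloor\ge N$. By (2), no allocation with fewer than $n_0$ instruments works. The two theorems give the following allocations, whenever their other hypotheses hold.

| Setting | $K$ | $M$ | Instruments |
|---|---|---|---|
| Theorem 2 | $K_0+1$ | $M_0+1$ | $n_0+2$ |
| Theorem 3 | $K_0+\delta^2$ | $M_0+\delta$ | $n_0+\delta^2+\delta$ |

These counts do not depend on $L$. No covering has to be computed, since every placement that meets the hypotheses works. In Theorem 3, $d$ can stay fixed while $N$ grows in proportion to $L$. A constant fraction of all modules is then located and identified with $O(\sqrt L)$ instruments.

## VII. Example

Theorem 1 also applies to graphs that are neither highly connected nor expanding. Fix integers $m\ge1$ and $s\ge2$. Consider the planar lattice with integer nodes
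$$
(x,y),\qquad -1\le x\le s(m+1),\quad0\le y\le sm+3,
$$
where $y$ increases downward. Neighboring nodes are joined by two independent modules, one in each direction. The $N=m^2$ edges
$$
(sl-1,sk)\to(sl,sk),\qquad1\le k,l\le m,
$$
are parametrized. We excite $(-1,sk)$ for $0\le k\le m$, and measure $(sl,sm+3)$ for $1\le l\le m+1$.

Let $\mathcal G'$ contain the rightward and downward edges. Group the parametrized edges by rows, with the excited nodes ordered from top to bottom. For the reversed network, group them by columns, with the measured nodes ordered from right to left. Condition 1 of Definition 3 holds in both cases.

Let $\mathcal S_1$ consist of the nodes $(x,sk+1)$ with $x\ge s$ and $1\le k\le m$, and the nodes $(s(m+1),y)$ with $y>s$. We check that both groupings are sequential coverings that accommodate every $v\in\mathcal S_1$.

*Paths to the sensors.* From $v$ and from the heads in one row, go straight down. If $v$ shares a column with one of these heads, the upper of the two first takes one step to the right. The paths occupy the columns $s,\dots,sm$ and one further column $x_0$. If $x_0=s(m+1)$, they end at distinct sensors. Otherwise each path in a column $x\ge x_0$ moves to the next multiple $x^+>x$ of $s$. It goes to column $x^+-1$ in the next-to-last row, and to column $x^+$ in the last row. The paths remain disjoint.

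*Paths from the excited nodes.* Reach $v$ and the tails in one column along their own rows. If $v$ shares a row with one of these tails, reach $v$ along the row above, followed by one step down. The paths occupy the rows $s,\dots,sm$ and one further row $y_0>0$. A path for a row $y\le y_0$ starts at the nearest excited node strictly above that row. It steps down, steps right to column $0$, and descends to row $y$. The other paths start in their own rows. These paths are disjoint as well.

By Lemma 3, the network is generically locally identifiable and all nodes of $\mathcal S_1$ are free. The set $\mathcal S_1$ is connected, contains a measured node, and contains the out-neighbor $(sl,sk+1)$ of every head. Part 1 of Theorem 1 shows that the lattice is generically identifiable with $2m+2$ instruments. The lower bound (2) is $2m$. For instance, $10^4$ unknown modules are identified with 101 excitation signals and 101 sensors.

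## VIII. Conclusion

Fixed modules can reduce the instrumentation of a dynamic network from one instrument per node to about twice the square root of the number of unknown modules. For generic module values, and under the connectivity and placement conditions of Theorems 2 and 3, the counting bound is attained up to an additive term that depends only on $\delta$, and the locations of the unknown modules are determined too. The underlying local-to-global criterion is a sufficient condition that can be tested on any graph. The results concern uniqueness from exact transfer data. They do not provide an estimation algorithm or bounds on its sensitivity to noise.
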